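# The Price of Honest Adaptation for Current-Effect Inference in Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who wants confidence intervals for the present effects of drifting treatments must keep sampling inferior arms. Sahu and Wells (2026) determined the resulting regret when the smoothness of the drift is known. They also showed that intervals valid at every round cannot benefit from smoothness that was not assumed in advance.

We determine what is possible when the intervals may miss on a fraction $\varepsilon\ge0$ of the rounds. Coverage is required over a rough Hölder class, while width and regret are measured on any smoother class. We find the minimax width up to logarithmic factors, jointly in the regret budget $r$, the horizon $T$, the number of arms $K$, $\varepsilon$, and the parameters of both classes. One policy, PROBE, attains it for all smoother classes at once. For fixed $\varepsilon>0$, fixed $K$, unit Hölder constants and exponents $\beta_0\le\beta$, the width is
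$$r^{-\beta/(2\beta+1)}+(rT)^{-\beta_0/(4\beta_0+1)}+T^{-\beta_0}.$$
Evenly spread exploration instead incurs the classical term $r^{-2\beta_0/(4\beta_0+1)}$. Exploring in random bursts therefore breaks the factor-of-two limit on honest adaptation.

For a prescribed width $w$ that is feasible on the rough class, not knowing the smoothness adds only $\widetilde{\mathcal O}(K/(\varepsilon w^2))$ to the optimal regret rate. The same design also certifies arbitrary forecasters of locally averaged effects, with no assumption on the drift.

## 1 Introduction

A bandit experiment steers its traffic toward the interventions that perform best. Its owner usually also wants to know how large each intervention's advantage is today. Under drift, this requires returning to arms already believed to be inferior. Sahu and Wells (2026) priced that requirement. If the $K$ mean trajectories are $(\beta,L)$-Hölder, intervals of width $w$ add regret of order $Kw^{-2}[1+(L/w)^{1/\beta}]$, up to logarithms.

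Their policy takes $\beta$ and $L$ as inputs, and these are rarely known. Understating the drift invalidates the intervals. Overstating it makes them wide or expensive. They proved that the data cannot repair a cautious choice if every round must be covered. Two situations show what is at stake.

**Long-running online experiments.** A platform may be unable to rule out erratic changes in an effect that, in fact, moves slowly. It could accept a dashboard that is wrong for a few hours a year, provided that this allowance is guaranteed.

**Model-based monitoring.** Effects are often tracked by seasonal or state-space models whose error bars depend on the model being right. One would like to check these error bars using a small share of the traffic.

### 1.1 Honest adaptive inference

A confidence procedure is *honest* if it covers over a large class, and *adaptive* if it is as short as possible on smaller classes. Low (1997) showed that the two goals conflict for function values. Known remedies remove troublesome functions from the model (Giné and Nickl, 2010; Hoffmann and Nickl, 2011) or cover a surrogate function (Genovese and Wasserman, 2008).

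The closest formulation to ours is that of Cai, Low and Ma (2014), whose regression bands may miss on a small set of points. Their bands adapt from exponent $\beta_0$ up to $2\beta_0$, which is the maximal range. The same factor of two limits confidence balls (Robins and van der Vaart, 2006), including recent ones for binary regression (Aronow and Lopatto, 2026). In all of these works the design is given to the statistician.

### 1.2 Adaptation in nonstationary experiments

Regret alone can be minimized without knowledge of the drift. Randomly timed replays achieve this (Auer, Gajane and Ortner, 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022), and Suk (2025) proved adaptivity over Hölder classes. These algorithms provide no intervals for current effects.

The regret cost of estimating a constant effect was studied by Simchi-Levi and Wang (2023). Online conformal prediction controls the fraction of miscovered rounds under arbitrary drift (Gibbs and Candès, 2021; Srinivas, 2025), but its target is revealed after each round. A current effect is never revealed, and each noisy look at it costs regret.

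An experimenter does, however, choose when to look. This freedom does not improve Hölder estimation rates (Castro, Willett and Nowak, 2005). We ask what it does for inference:

> *For a given regret and a given amount of miscovered time, how narrow can honest intervals for current effects be when the smoothness is unknown, and which experiment attains that width?*

### 1.3 Our contributions

1. **The regret–precision–coverage tradeoff.** Theorem 1 gives the minimax width for every pair of nested Hölder classes with exponents at most one and every small $\varepsilon\ge0$. At $\varepsilon=0$ it recovers, up to logarithms, both the tradeoff and the impossibility rate of Sahu and Wells. The lower bound covers all adaptive sampling rules.
2. **One optimal design.** The action rule of PROBE depends only on $T$, $K$ and $r$. Its intervals need no knowledge of the true smoothness (Theorem 2).
3. **The price of unknown smoothness at a prescribed width.** Theorem 3 identifies the extra regret. It is negligible once one tolerates miscoverage for as long as a single refresh period of the policy that knows the smoothness.
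4. **Certification without smoothness.** Any forecaster of local averages can be given honest intervals whose radius nearly matches its realized error (Theorem 4).
5. **The necessity of bursts.** Evenly spread exploration remains subject to the classical barrier (Theorem 5).

### 1.4 Organization

Section 2 sets up the problem. Section 3 states the results, and Section 4 evaluates them in two examples. The appendices contain the proofs.

### 1.5 Notation

Write $[T]=\{1,\dots,T\}$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal unless subscripted. For a failure probability $\delta$, put
$$\Lambda=\lceil20\log(T/\delta)\rceil .$$
The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide constants and fixed powers of $\Lambda$. Negative powers of zero equal $+\infty$.

## 2 Current-effect model with unknown smoothness

We use the model of Sahu and Wells (2026). The arms are $\mathcal A=\{0,\dots,K-1\}$, with $2\le K\le T$ and $T\ge4$. An environment is an array $\mu_{t,a}\in[0,1]$ fixed before the experiment. The potential rewards $Y_t(a)\sim\mathrm{Bern}(\mu_{t,a})$ are independent, and the learner sees $Y_t=Y_t(A_t)$.

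The current effect of arm $a\ne0$ is $\tau_t(a)=\mu_{t,a}-\mu_{t,0}$. Before round $t$, a procedure reports intervals $\mathscr C_t(a)$ based on the history $\mathscr F_{t-1}$. Its dynamic regret is
$$\mathscr R_T(\pi,\mu)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,A_t}\Big).$$

Let $\mathcal M_{\beta,L}$ contain the environments with $|\mu_{t,a}-\mu_{t',a}|\le L(|t-t'|/T)^\beta$ for all $t,t',a$. We fix a *rough class* $\mathcal M_{\beta_0,L_0}$ with $\beta_0,L_0\in(0,1]$. A *smooth class* is any $\mathcal M_{\beta,L}$ with $\beta\in[\beta_0,1]$ and $L\in[0,L_0]$. Their moduli are
$$\omega_0(s)=L_0(s/T)^{\beta_0},\qquad\omega(s)=L(s/T)^\beta .$$
Precision is required from round $t_0=\lceil T/2\rceil$ onward.

**Definition 1 (Honesty and precision).** A procedure is *$(\varepsilon,\delta)$-honest* if, for every $\mu\in\mathcal M_{\beta_0,L_0}$,
$$\mathbb P_\mu\Big(\max_{a\ne0}\#\{t\in[T]:\tau_t(a)\notin\mathscr C_t(a)\}\le\varepsilon T\Big)\ge1-\delta .$$
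It is *$w$-precise* on $\mathcal M_{\beta,L}$ if, for every $\mu$ in that class, with probability at least $1-\delta$ all its intervals with $t\ge t_0$ have length at most $w$.

**Remark 1.** The case $\varepsilon=0$ is simultaneous coverage. For $\varepsilon>0$, no particular round is guaranteed to be covered. An interval consulted at a round drawn uniformly from a window of length $h$ fails with probability at most $\delta+\varepsilon T/h$.

Let $\mathscr W^\star(r,\varepsilon)$ be the infimum of all $w$ for which some honest procedure is $w$-precise on $\mathcal M_{\beta,L}$ and has regret at most $r$ there. Every policy has worst-case regret at least a constant times
$$R_{\beta,L}=\sqrt{KT}+K^{\beta/(2\beta+1)}L^{1/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}$$
(Sahu and Wells, 2026, Appendix A). We therefore consider budgets above this level.

## 3 Theoretical results

We first state the minimax width and give the policy that attains it. We then treat prescribed widths, arbitrary forecasters, and evenly spread exploration.

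### 3.1 The regret–precision–coverage tradeoff

Let $n=r/K$ be the budget per arm. The optimal widths with known smoothness are
$$b=n^{-1/2}+(Ln^{-\beta})^{1/(2\beta+1)},\qquad b_0=n^{-1/2}+(L_0n^{-\beta_0})^{1/(2\beta_0+1)} .$$
They satisfy $b\le2b_0$. For $1\le n\le T$, direct substitution gives
$$nb^2\ge1,\qquad\omega(b^{-2})\le\omega\big(T/(nb^2)\big)\le b,\qquad\min\{\omega(s),s^{-1/2}\}\le b\ \text{ for all }s,\tag{1}$$
and likewise for $(\omega_0,b_0)$. For positive integers $s$ and $k$, define
$$\Psi_k(s)=\varepsilon^{-1/(2k)}\left[\omega(s)+\frac{\omega_0(1)+(s/n)^{1/(4k)}}{\sqrt s}\right],\qquad\Phi(s)=\min\Big\{\omega_0(s),\ \frac1{\sqrt s},\ \inf_{k\ge1}\Psi_k(s)\Big\}.$$

**Theorem 1 (Regret–precision–coverage tradeoff).** Let $\varepsilon\in[0,10^{-3}]$, $\delta\in(0,1/20]$ and $CR_{\beta,L}\log^3T\le r\le T$. Then $\mathscr W^\star(r,\varepsilon)=\widetilde\Theta(W)$, where
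$$W=b+\min\Big\{b_0,\ \frac1{\sqrt{\varepsilon n}}\Big\}+\max_{s\in[T]}\Phi(s).\tag{2}$$

*Proof.* See Appendix A. ∎

The first term is the cost of estimation. The second arises because an anomaly occupying a fraction $\varepsilon$ of the time receives only about $\varepsilon n$ observations.

The third term accounts for many short excursions of duration $s$. The rough class limits their height to $\omega_0(s)$. A single burst of samples exposes an excursion higher than $s^{-1/2}$. Pooling $2k$-th moments over bursts exposes heights above $\Psi_k(s)$. The summands of $\Psi_k$ represent legitimate smooth drift, round-to-round oscillation hidden by Bernoulli noise, and sampling error.

At $\varepsilon=0$, (1) gives $W\asymp b_0$, so there is no adaptation. Two other cases behave quite differently.

**Corollary 1 (A fixed fraction of rounds).** Under the conditions of Theorem 1, let $L_0=1$ and fix $K$ and $\varepsilon>0$. Up to constants depending on $K$ and $\varepsilon$,
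$$\mathscr W^\star=\widetilde\Theta\big(b+(rT)^{-\beta_0/(4\beta_0+1)}+T^{-\beta_0}\big).$$

*Proof.* The second term of (2), and $\Phi(s)$ for $s>n$, are $O(b)$. For $s\le n$ we have
$$\inf_k\Psi_k(s)\asymp\omega(s)+\omega_0(1)s^{-1/2}+(sn)^{-1/4}.$$
By (1), the first summand contributes at most $b$ to $\Phi$. The second contributes $\omega_0(1)$, attained at $s=1$. The third contributes $\min\{\omega_0(s),(sn)^{-1/4}\}$, and these curves cross at height $(nT)^{-\beta_0/(4\beta_0+1)}$. If they cross outside $[1,n]$, that height is below $\omega_0(1)$ or $n^{-1/2}$. ∎

At $r=T$, with $L=1$ and $\beta_0\ge1/4$, the first term dominates exactly when $\beta\le2\beta_0$. Smaller budgets enlarge this range. If $r\le T^{2\beta_0/(2\beta_0+1)}$, the first term dominates for every smooth class, including constant environments.

**Corollary 2 (A vanishing fraction of rounds).** Under the conditions of Theorem 1, suppose $b\ge(L_0T^{-\beta_0})^{1/(2\beta_0+1)}$. Then
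$$\mathscr W^\star=\widetilde\Theta\big(b+\min\{b_0,(\varepsilon n)^{-1/2}\}\big).$$
In particular, $\mathscr W^\star=\widetilde\Theta(b)$ whenever $\varepsilon T\ge T/(nb^2)$.

*Proof.* We have $\Phi(s)\le\min\{\omega_0(s),s^{-1/2}\}\le(L_0T^{-\beta_0})^{1/(2\beta_0+1)}\le b$. ∎

The hypothesis says that a rough arm could be tracked to accuracy $b$ if it were sampled in every round. The quantity $T/(nb^2)$ is the time between refreshes of a policy that knows $(\beta,L)$.

**Remark 2 (Infinitely many regimes).** The infimum over $k$ cannot be truncated at any fixed order. Take $K=2$, $r=T$, $L=L_0=\beta=1$, $\beta_0=(6k+1)/(6k+2)$ and $\varepsilon=T^{-\gamma}$. The oracle width $T^{-1/3}$ is then attainable up to logarithms exactly when
$$\gamma\le\frac{2k}{18k+3}.$$
To see this, put $s=T^{2/3-y}$. Only $0<y<1/(18k+3)$ can give $\Phi(s)>T^{-1/3}$. Each such $y$ requires $\gamma\le\max_j\min\{2jy,\ \frac16-(j-\frac12)y\}$. This sawtooth has local minima $2j/(18j+3)$ at $y=1/(18j+3)$, and these increase with $j$.

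### 3.2 PROBE: Probing with Random Overlapping Bursts of Exploration

PROBE samples each arm in bursts of all dyadic lengths. The schedule is inspired by the replays cited in Section 1.2. Here the bursts measure how often an estimate is wrong.

**Design.** Set $H=\lceil\log_2T\rceil$, $D=2H^2$ and $q=n/T$. Cut time into *frames* of $D$ rounds. For $j=0,\dots,H-1$, group the frames into consecutive *level-$j$ blocks* of length $s_j=2^jD$. Let $B_j(t)$ be the level-$j$ block containing $t$. For blocks that overrun the horizon, put $\mu_{t,a}=\mu_{T,a}$ when $t>T$.

> **Algorithm 1: action rule of PROBE.** Input: $T,K,r$.
> 1. In each frame, label the rounds by a uniformly random bijection with the pairs $(j,g)\in\{0,\dots,H-1\}\times[2H]$.
> 2. When a block begins, assign it to arm $a$ with probability $q$ for each $a$, and leave it unassigned with probability $1-Kq$. All these draws are independent.
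> 3. If round $t$ has label $(j,g)$ and $B_j(t)$ is assigned to $a$, play $a$. Call this round *reserved*.
> 4. On all other rounds, follow the META algorithm of Suk and Kpotufe (2022). On reserved rounds, ignore META's choice and give it reward zero.

**Readings.** Fix an arm and omit it from the notation. For a level-$j$ block $B$, let $\mu_B$ be the average mean on $B$. For $j\ge1$, let $\theta_B$ be half the difference between the average means on the first and second halves of $B$. If $B$ is assigned to the arm, we observe
$$\widehat\mu_B=2^{-j}\sum_{t\in B\text{ labelled }(j,1)}Y_t,\qquad X_{B,g}=2^{-j}\sum_{t\in B\text{ labelled }(j,g)}\pm Y_t,$$
with sign $+$ on the first half and $-$ on the second. These estimate $\mu_B$ and $\theta_B$. Their error and conditional bias will be controlled by
$$\sigma_j=2\sqrt{\Lambda2^{-j}},\qquad\zeta_j=D\omega_0(1)\sigma_j+1/T .$$

**Tests.** Define
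$$\mathcal U=\{(1+1/H)^{-i}:i=0,1,\dots\}\cap[1/T,1],\qquad\rho=\frac{\varepsilon}{54H^2|\mathcal U|},\qquad\kappa_j=\frac{\rho n}{s_j}.$$
Note that $|\mathcal U|\le3H^2$. Level $j$ is *admissible* if $\kappa_j\ge\Lambda$.

A test at an admissible level runs through that level's blocks meeting $[t_0,T]$. It examines each block assigned to the arm when the block ends, and it is *open* until it rejects. Each test has a threshold $u\in\mathcal U$.

- A *count test* has a target $e_B$ and a reading $\widehat e_B$. It rejects once more than $3\kappa_j$ examined blocks have had $|\widehat e_B|>u-\sigma_j$.
- A *moment test* of order $k\in[H]$ has target $\theta_B$. It is run only if
$$u\ge u_{j,k}:=32\rho^{-1/(2k)}\big[\zeta_j+\sigma_j(\Lambda s_j/n)^{1/(4k)}\big].$$
It rejects once an examined block has $|X_{B,1}|>2\sigma_j$, or once the sum of $\prod_{g\le2k}X_{B,g}$ over examined blocks exceeds $\kappa_j(u/2)^{2k}$.

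At each admissible level $j\ge1$, run all moment tests and all count tests with $(e_B,\widehat e_B)=(\theta_B,X_{B,1})$. Let $d_j(t)$ be the minimum of $1$, $\omega_0(s_j)$ and the thresholds of those tests that are open when $B_j(t)$ begins.

For each level $i$, let $f^i_B$ be the reading $\widehat\mu$ of the last assigned level-$i$ block completed before $B$ begins, or $1/2$ if there is none. At each admissible level $\ell$, run all count tests with $(e_B,\widehat e_B)=(\mu_B-f^i_B,\ \widehat\mu_B-f^i_B)$. Let $\Delta_{i,\ell}(t)$ be the minimum of $1$ and the thresholds of those that are open when $B_\ell(t)$ begins.

**Intervals.** At $t\ge t_0$, take the shortest of the following candidates for the arm's mean:

- **(a)** the interval $[0,1]$;
- **(b)** for each level $i$, the interval $\widehat\mu_B\pm\{\sigma_i+\omega_0(t-\min B)\}$, where $B$ is the last completed assigned level-$i$ block, if there is one;
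- **(c)** for each level $i$ and admissible $\ell$, the interval
$$f^i_{B_\ell(t)}\pm\Big\{\Delta_{i,\ell}(t)+\sum_{j=1}^\ell d_j(t)+D\omega_0(1)\Big\}.$$

Let $\mathscr C_t(a)$ be the set of differences between points of the intervals for arms $a$ and $0$, intersected with $[-1,1]$. Before $t_0$, report $[-1,1]$.

**Theorem 2 (Upper bound for PROBE).** Let $K\le r\le T$, $\varepsilon\in[0,1]$ and $\delta\in(0,1)$. PROBE is $(\varepsilon,\delta)$-honest. On every smooth class, it is $\widetilde{\mathcal O}(W)$-precise and has regret at most $r+CR_{\beta,L}\log^3T$.

*Proof.* See Appendix B. ∎

Algorithm 1 does not use $\varepsilon$, $\delta$ or either class. Analysts with different rough classes can therefore each obtain their own optimal intervals from the same experiment.

### 3.3 Inference at a prescribed width

One may instead prescribe $w\in(0,1]$ and let the regret adapt. Put
$$J=1\vee(32L/w)^{1/\beta},\qquad J_0=1\vee(32L_0/w)^{1/\beta_0},\qquad m=\lceil1024\Lambda/w^2\rceil,\qquad q(x)=8\Lambda mx/T .$$

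> **Algorithm 2: PROBE at a prescribed width.** Input: $T,K,w,\varepsilon,\delta,\beta_0,L_0$.
> 1. For each arm, initialize $f_a=1/2$ and $q_a=q(\min\{1/\varepsilon,J_0\})$.
> 2. Cut time into blocks of $m$ rounds. Reserve each whole block for arm $a$ with probability $q_a$. Use META otherwise, as in Algorithm 1.
> 3. After a block reserved for $a$, let $\widehat\mu$ be its average reward. If $|\widehat\mu-f_a|>w/8$, replace $q_a$ by $\min\{2q_a,1/K\}$. In either case, set $f_a=\widehat\mu$.
> 4. Report $[-1,1]$ before $t_0$, and $[f_a-f_0\pm w/2]\cap[-1,1]$ from then on.

**Theorem 3 (The price of unknown smoothness).** Suppose $16\Lambda KmJ_0\le T$. Algorithm 2 is $(\varepsilon,\delta)$-honest, and its widths are at most $w$ from $t_0$ onward. On every smooth class, its regret is
$$\widetilde{\mathcal O}_{\beta_0}\left(R_{\beta,L}+\frac K{w^2}\left[1+\Big(\frac Lw\Big)^{1/\beta}+\min\Big\{\frac1\varepsilon,\Big(\frac{L_0}w\Big)^{1/\beta_0}\Big\}\right]\right).\tag{3}$$
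For $\varepsilon\le10^{-3}$ and $\delta\le1/20$, every honest procedure that is $w$-precise on $\mathcal M_{\beta,L}$ has worst-case regret there of at least this order, without the logarithmic factors.

*Proof.* See Appendix C. ∎

Up to logarithms, the hypothesis is the feasibility condition of Sahu and Wells applied to the rough class. The only new term relative to their rate is the minimum in (3). It is added to the refresh cost rather than multiplying it.

### 3.4 Certification of arbitrary forecasters

With no restriction on the means, $\tau_t(a)$ cannot be tracked. Means drawn by fair coin flips from $\{0,1\}$ generate the same data as the constant mean $1/2$. Local averages can still be certified.

Run Algorithm 1 and fix an admissible level $j$. Let $f_{B,a}\in[0,1]$ be any forecast of $\mu_{B,a}$ made before the level-$j$ block $B$ is assigned. Run the count tests with target $\mu_{B,a}-f_{B,a}$ and reading $\widehat\mu_{B,a}-f_{B,a}$. Let $\Delta_{B,a}$ be the minimum of $1$ and the thresholds open when $B$ begins.

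Among the blocks meeting $[t_0,T]$, let $E_a$ be the smallest $x\ge0$ such that the forecast error exceeds $x$ only on blocks of total length at most $\rho T$. This is the best constant radius in hindsight at tolerance $\rho$.

**Theorem 4 (Certification without smoothness).** For every environment and every forecaster, with probability at least $1-\delta$ the following hold for all arms, over the level-$j$ blocks meeting $[t_0,T]$.

1. The blocks with $|\mu_{B,a}-f_{B,a}|>\Delta_{B,a}$ have total length at most $\varepsilon T/2$.
2. Every block satisfies $\Delta_{B,a}\le(1+1/H)(E_a+2\sigma_j)$.

*Proof.* See Appendix D. ∎

Taking differences gives intervals for block-averaged effects that miss on at most $\varepsilon T$ rounds. At the largest admissible level, $\sigma_j=\widetilde{\mathcal O}((\varepsilon n)^{-1/2})$. When $E_a$ is much larger than this, the radius is at most $(1+o(1))E_a$. Geometric search over radii, with a logarithmic loss in tolerance, also appears in Srinivas (2025) for fully observed targets.

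### 3.5 Limits of evenly spread exploration

Let $\mu^\circ$ be the environment in which arm $0$ has mean $1$ and all other arms have mean $1/2$.

**Theorem 5 (Bursts are necessary).** Let $K=2$, $L_0=1$, $\varepsilon\le10^{-3}$, $\delta\le1/20$ and $p\in[1/T,1]$. Suppose that, under $\mu^\circ$, an honest procedure satisfies
$$|\mathscr C_t(1)|\le w\quad\text{and}\quad\mathbb P(A_t=1\mid\mathscr F_{t-1})\le p\qquad\text{for all }t\ge t_0$$
with probability at least $1-\delta$. Then $w\gtrsim(pT)^{-2\beta_0/(4\beta_0+1)}$.

*Proof.* See Appendix E. ∎

Spending a budget $r$ evenly corresponds to $p\asymp r/T$. Comparison with Corollary 1 shows that bursts replace $r^2$ by $rT$ in this term.

## 4 Examples

Take two arms, $L_0=1$, and the smallest possible regret budget. The table lists widths up to logarithms. The last two columns use a fixed small $\varepsilon>0$.

| Smooth class | $\beta_0$ | Regret | Known smoothness | Honest with $\varepsilon=0$ | Even exploration (lower bound) | PROBE |
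|---|---|---|---|---|---|---|
| Constant | $1/2$ | $T^{1/2}$ | $T^{-1/4}$ | $T^{-1/8}$ | $T^{-1/6}$ | $T^{-1/4}$ |
| $1$-Lipschitz | $1/3$ | $T^{2/3}$ | $T^{-2/9}$ | $T^{-2/15}$ | $T^{-4/21}$ | $T^{-2/9}$ |

In both cases PROBE matches the regret and the width of a policy that knows the smoothness. Neither relaxed coverage alone nor control of the design alone would suffice.

## 5 Conclusion

We determined the minimax width of honest adaptive intervals for current effects as a function of regret and miscovered time. The impossibility of adaptation under simultaneous coverage often disappears once a vanishing fraction of rounds may be missed. The factor-of-two barrier also depends on the design, and random bursts overcome it.

Our logarithmic factors and constants are large, so practical versions will need sharper tuning. The minimax results concern exponents at most one and environments that do not react to the learner. Higher-order smoothness and carryover effects remain open.

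## Appendix A. Proof of Theorem 1

For the upper bound, apply Theorem 2 with budget $r/2$. Halving $n$ at most doubles $W$.

For the lower bound we need only $K\le r\le T$. Fix an honest procedure that is $w$-precise and has regret at most $r$ on $\mathcal M_{\beta,L}$. Throughout, $c>0$ is a sufficiently small universal constant.

### A.1 Environments and sign recovery

Let $\mu_{t,0}=1$ and $\mu_{t,a}=(1+x_{t,a})/2$ for $a\ne0$, where $|x_{t,a}|\le1/2$. Every pull of an arm $a\neq 0$ costs at least $1/4$. Hence, under any prior on such environments in the smooth class, some arm $a\ne0$ has a pull count $N_a$ with
$$\mathbb EN_a\le4r/(K-1)\le8n.\tag{4}$$

For an integer $s\le T/2$, put $Q=\lfloor T/(2s)\rfloor\ge T/(4s)$. Divide the last $Qs$ rounds into $Q$ *cells* of length $s$, and set $x=0$ outside them. On a cell, define
$$\psi_i=\min\{1,\ 4i/s,\ 4(s+1-i)/s\},\qquad i\in[s].$$
Its *plateau* $\{\psi_i=1\}$ has at least $s/2$ rounds.

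Suppose $x=y\psi$ on each cell, where $y\in[-u,u]$ may depend on the cell and arm. Means $d$ rounds apart then differ by at most $u\min\{1,4d/s\}$. This is at most $4u(d/s)^{\beta'}$ for every $\beta'\in(0,1]$. Consequently:

- The environment is in the smooth class if $u\le\omega(s)/4$.
- It is in the rough class if $u\le\omega_0(s)/8$. This remains true if some cells instead carry arbitrary values bounded in absolute value by $\eta:=\omega_0(1)/2$.

Call the intervals for an arm *narrow* if they have length at most $w$ from $t_0$ onward. Call them *successful* if they are narrow and miss on at most $\varepsilon T$ rounds.

**Lemma 1 (Sign recovery).** Give arm $a$ the profile $\pm u\psi$ on each cell, with independent uniform signs and $u\le1/2$. The other arms may be random, independently of these signs. Let $N$ count the pulls of $a$ in the cells. For any procedure with $u^2\mathbb EN\le Q/75$, and any $w<u$, the probability of success is at most $2/3$.

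*Proof.* In each cell, guess the sign whose effect is covered on more plateau rounds. The two effects differ by $u$, so a narrow interval cannot cover both. A wrong guess then entails at least $s/4$ misses. On success, at most $4\varepsilon T/s\le16\varepsilon Q$ guesses are wrong.

Flipping one sign contributes Kullback–Leibler divergence at most $6u^2$ per pull in that cell. By the chain rule and the inequalities of Pinsker and Jensen, the average total variation distance between neighboring sign vectors is at most $\sqrt{3u^2\mathbb EN/Q}\le1/5$. The expected fraction of wrong guesses is therefore at least $2/5$. Thus $\mathbb P(\text{failure})\ge2/5-16\varepsilon\ge1/3$. ∎

### A.2 The first two terms

We will use
$$b\le3n^{-1/2}+2\max_{s\le T/2}\min\big\{\omega(s),\sqrt{T/(ns)}\big\}\tag{5}$$
and its analogue for $b_0$. To verify it, put $y=b-n^{-1/2}$. If $y>2n^{-1/2}$, then $s_*=T/(ny^2)$ lies in $[1,T/4]$ and $\omega(s_*)=y$. Take $s=\lfloor s_*\rfloor$.

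**Two-point bounds.** Choose $a$ by (4) under $\mu^\circ$. Consider a rough-class environment that changes only arm $a$, has $0\le x_{t,a}\le u\le1/2$, and has $x_{t,a}=u$ on more than $2\varepsilon T$ rounds from $t_0$ onward. Let $N$ count the pulls of $a$ where $x\ne0$. We claim that $u^2\mathbb E_{\mu^\circ}N\le1$ forces $w\ge u/2$.

Otherwise, intervals that succeed for $\mu^\circ$ miss the alternative's effects on more than $\varepsilon T$ rounds. The latter event has probability at least $0.9$ under $\mu^\circ$ and at most $0.05$ under the alternative. But the divergence is at most $u^2\mathbb E_{\mu^\circ}N\le1$, contradicting Pinsker's inequality.

The constant alternative $x_{t,a}\equiv(8n)^{-1/2}$ gives $w\gtrsim n^{-1/2}$.

Next, place $u\psi$ on the $\lfloor4\varepsilon T/s\rfloor+1\le Q$ cells with the fewest expected pulls. Their plateaus contain more than $2\varepsilon T$ rounds, and $\mathbb E_{\mu^\circ}N\le8n(16\varepsilon+4s/T)$. We may therefore take
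$$u=c\min\big\{\omega_0(s),\ (\varepsilon n)^{-1/2},\ \sqrt{T/(ns)}\big\}.$$
With (5), this gives $w\gtrsim\min\{b_0,(\varepsilon n)^{-1/2}\}$.

**Random signs.** Give every arm $a\ne0$ independent signs, with $u=c\min\{\omega(s),\sqrt{T/(ns)}\}$. These environments are in the smooth class, so success has probability at least $0.9$. Lemma 1, applied to the arm in (4), gives $w\ge u$. By (5), $w\gtrsim b$.

Finally, give one arm random signs with $s=1$ and $u=\omega_0(1)/10$. The data have the same law as under $\mu^\circ$, so the intervals are narrow with probability at least $1-\delta$. By honesty, they succeed with probability at least $0.9$. Since $N\le Q$, Lemma 1 gives $w\ge u$. Altogether,
$$w\gtrsim b+\min\{b_0,(\varepsilon n)^{-1/2}\}+\omega_0(1).\tag{6}$$

### A.3 The third term

Fix $s$ and put $u=c\Lambda^{-1/2}\Phi(s)$. We show that $w\gtrsim u$.

If $s>\varepsilon n$, then (1) gives $\Phi(s)\le\min\{b_0,(\varepsilon n)^{-1/2}\}$. If $u\le\omega(s)\vee\omega_0(1)$, then (1) gives $u\le b+\omega_0(1)$. In either case (6) suffices. So assume
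$$s\le\varepsilon n,\qquad u>\omega(s)\vee\omega_0(1),\qquad w<u .$$
We derive a contradiction using moment-matched priors, a method of Lepski, Nemirovski and Spokoiny (1999) also used for tolerant testing by Kania et al. (2025). Our additional task is to bound the information per pull under adaptive sampling. Jamieson, Haas and Recht (2016) study a related problem for mixtures of coins.

**Choice of the order.** Put
$$v=\max\{\omega(s)/4,\ \eta/\sqrt s\}\le u,\qquad\alpha=400\varepsilon,\qquad a_k=\varepsilon^{-1/(2k)}s^{-1/2}(s/n)^{1/(4k)} .$$
For every $k$, we have $\Phi(s)\le6v\varepsilon^{-1/(2k)}+a_k$. Let $k$ be the least index with $a_k\ge\Phi(s)/2$. It exists because $a_k\to s^{-1/2}\ge\Phi(s)>0$. If $k\ge2$, minimality gives $\Phi(s)\le12v\varepsilon^{-1/(2k-2)}$. For small $c$, it follows that
$$\alpha(4u/v)^{2k-2}\le\tfrac12,\qquad\chi:=\frac{\alpha^2(144\Lambda u^2s)^{2k}}s\le\frac{400^2(576c^2)^{2k}}n.\tag{7}$$

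**Priors on one cell.** If $v=\omega(s)/4$ (Case I), let $\nu_0$ be the law of $x=V\psi$, where $V$ is $v$ times the cosine of a uniform angle. Otherwise (Case II), let $\nu_0$ be the law of $x=\eta\xi$, with $\xi$ uniform on $\{\pm1\}^s$. Write $x^S=\prod_{i\in S}x_i$.

**Lemma 2 (Moment matching).** There is a function $\varphi$ with $\|\varphi\|_\infty\le\alpha(4u/v)^{2k-2}$ such that
$$\nu_1=(1+\varphi)\nu_0+\tfrac\alpha2(\delta_{u\psi}+\delta_{-u\psi})$$
is a probability measure and $\int x^Sd\nu_1=\int x^Sd\nu_0$ whenever $|S|<2k$.

*Proof.* Positivity will follow from (7), and unit mass from $S=\emptyset$. If $k=1$, take $\varphi=-\alpha$. Now let $k\ge2$.

In Case I, let $\mathsf T_j$ be the Chebyshev polynomials and set
$$\varphi=-\alpha\Big[1+2\sum_{j=1}^{k-1}\mathsf T_{2j}(u/v)\,\mathsf T_{2j}(V/v)\Big].$$
By orthogonality, $\varphi\nu_0$ cancels the two atoms on all polynomials in $V$ of degree below $2k$. Since $|\mathsf T_j(y)|\le(2y)^j$ for $y\ge1$,
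$$\|\varphi\|_\infty\le\alpha(2k-1)(2u/v)^{2k-2}\le\alpha(4u/v)^{2k-2}.$$

In Case II we combine duality and hypercontractivity, as in O'Donnell and Zhao (2018). For multilinear polynomials $P$ of degree at most $2k-2$, define
$$\mathcal L(P)=-\tfrac\alpha2\big[P(u\psi/\eta)+P(-u\psi/\eta)\big].$$
With norms taken on the uniform cube, Cauchy–Schwarz gives
$$|\mathcal L(P)|\le\alpha\|P\|_2\Big(\sum_{j<k}\tbinom s{2j}(u/\eta)^{4j}\Big)^{1/2}\le\alpha\sqrt{\cosh1}\,(u/v)^{2k-2}\|P\|_2 .$$
A polynomial of degree at most $d$ on the cube satisfies $\|P\|_2\le e^d\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence $|\mathcal L(P)|\le\alpha(4u/v)^{2k-2}\|P\|_1$. The Hahn–Banach theorem gives $\varphi$ with the stated bound and $\mathbb E[\varphi P]=\mathcal L(P)$. Replacing $\varphi$ by its even part also matches all odd moments. ∎

Let $z_i=2Y_i(a)-1$ be the signed rewards in a cell. A deterministic sampling rule is a decision tree that queries coordinates of $z$. Its leaf records the queried set $S$ and the values $z_S$. Put $N=|S|$. Under $\nu_i$, the leaf has a law $P_i$ with density
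$$p_i=\int\prod_{t\in S}(1+x_tz_t)\,d\nu_i(x)$$
relative to its law under uniform $z$. Call a leaf *typical* if $|\sum_{t\in S}\psi_tz_t|\le G:=3\sqrt{\Lambda N}$.

**Lemma 3 (Information per pull).** For every tree, $P_1(\text{not typical})\le2se^{-2\Lambda}$ and
$$\mathrm{KL}(P_0\|P_1)\le C\chi\,\mathbb E_0N+2se^{-2\Lambda}.$$
At a typical leaf, each atom $\pm u\psi$ has posterior probability at least $\alpha/8$ under $\nu_1$.

*Proof.* The claims are immediate for a tree that makes no query, so assume $N\ge1$ at every leaf.

All $x$ in the support of $\nu_1$ have $\|x\|_\infty\le u\le s^{-1/2}$. Thus $|\sum_S\psi_tx_t|\le\sqrt N$. Given $x$, the partial sums of $\psi_t(z_t-x_t)$ along the queries form a martingale. Azuma's inequality at level $2\sqrt{\Lambda N}$, with a union bound over $N\le s$, proves the first claim.

At a typical leaf, let $F(y)=\prod_{t\in S}(1+y\psi_tz_t)$. For complex $y$,
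$$|F(y)|\le\exp\big(|y|G+|y|^2N/2\big).$$
This is below $5$ on $|y|=1/G$. By Cauchy's estimate, the coefficient of $y^j$ has modulus at most $5G^j$. Also $uG\le3c\le1/20$. Let $F_{\ge2k}$ denote the terms of degree at least $2k$. Then
$$|F(y)-1|\le\tfrac13,\qquad|F_{\ge2k}(y)|\le6(G|y|)^{2k}\qquad(|y|\le u).\tag{8}$$

It follows that $p_0\in[2/3,4/3]$ at typical leaves; in Case II, $p_0=1$ everywhere. Since $|\varphi|\le1/2$, we have $p_1\ge p_0/2$ at all leaves and $p_1\le8/3$ at typical ones. Each atom therefore has posterior mass at least $(\alpha/2)(2/3)/(8/3)=\alpha/8$.

Let $h=p_1-p_0$, and let $\overline{\mathbb E}$ denote expectation under uniform $z$. Since $|h|\le p_1$,
$$\mathrm{KL}(P_0\|P_1)\le\overline{\mathbb E}[h^2/p_1]\le3\,\overline{\mathbb E}[h^2\mathbf 1_{\rm typ}]+P_1(\text{not typical}).\tag{9}$$

In Case I, moment matching and (8) give, at typical leaves,
$$|h|\le6G^{2k}\big(\alpha u^{2k}+\|\varphi\|_\infty v^{2k}\big)\le12\alpha(4Gu)^{2k}.$$
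Because $N\le s$, this implies $h^2\le144\chi N$.

In Case II, write $h=h_1+h_2$, where $h_2=\frac\alpha2[F_{\ge2k}(u)+F_{\ge2k}(-u)]$ obeys the same bound. With $\widehat\varphi(S')=\mathbb E[\varphi\xi^{S'}]$, the other part is
$$h_1=\sum_{S'\subseteq S,\ |S'|\ge2k}\eta^{|S'|}\widehat\varphi(S')z^{S'}.$$
Under uniform $z$, this is the conditional expectation, given the leaf, of the corresponding sum over all $S'\subseteq[s]$. Jensen's inequality, Parseval's identity and $\eta\le u$ give
$$\overline{\mathbb E}h_1^2\le\eta^{4k}\|\varphi\|_\infty^2\le\alpha^2\eta^4(16u^2s)^{2k-2}\le\chi\le\chi\,\mathbb E_0N .$$

In both cases $\overline{\mathbb E}[N\mathbf 1_{\rm typ}]\le\frac32\mathbb E_0N$, so (9) proves the lemma. ∎

**Completing the proof.** Under $\mathbb P_0$, draw all cells of all arms $a\ne0$ independently from $\nu_0$. In Case I the environment is in the smooth class. In Case II the data have the same law as under $\mu^\circ$. Either way, some arm $a$ satisfies (4), and its intervals are narrow with probability at least $1-\delta$.

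Under $\mathbb P_1$, draw this arm's cells from $\nu_1$ instead. Every resulting environment is in the rough class.

Condition on the procedure's random seed and on all potential rewards except those of arm $a$ in the cells. Given the earlier leaves, the pulls of $a$ in each cell form a decision tree. The chain rule, Lemma 3 and (7) bound the divergence between the two laws of the data by
$$8C\chi n+Te^{-2\Lambda}\le1/8$$
for small $c$. By Pinsker's inequality, the intervals are narrow with $\mathbb P_1$-probability at least $0.7$.

Now reveal the seed and all potential rewards. These determine the intervals, and the cells of arm $a$ remain independent under the posterior. Apply Lemma 3 to the tree that queries every coordinate. With probability at least $0.6$, the intervals are narrow and every cell is typical.

On this event, each cell has an atom for which the intervals miss on at least $s/4$ plateau rounds, because $w<u$. The number of cells carrying that atom stochastically dominates a $\mathrm{Binomial}(Q,\alpha/8)$ variable. Its mean is at least $12.5\,\varepsilon T/s\ge25$. By Chebyshev's inequality, it exceeds half its mean with probability at least $5/6$, and then more than $\varepsilon T$ rounds are missed.

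Coverage therefore fails with $\mathbb P_1$-probability at least $1/2$, contradicting honesty. Together with (6), this proves $w\gtrsim\Lambda^{-1/2}W$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 4 (Reward learning).** Suppose the reserved rounds are chosen using only auxiliary randomness and rewards from reserved rounds. Then the regret on the other rounds is at most $CR_{\beta,L}\log^3T$ on $\mathcal M_{\beta,L}$.

*Proof.* Theorem 1 of Suk and Kpotufe (2022) applies to environments fixed in advance with rewards in $[0,1]$, and states the following. Start a phase at round $1$. Start a new phase at the first round by which every arm has accumulated gap at least $\sqrt{Kd}$ on some interval $[t,t+d]$, $d\ge1$, since the current phase began. If the phase lengths are $h_i$, META has regret at most $C\log^3T\sum_i\sqrt{Kh_i}$.

Generate reserved and unreserved rewards from independent arrays, and condition on the reserved schedule. META then faces a fixed environment with zero gaps on reserved rounds and the original gaps elsewhere.

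In a completed phase of length $h$, the arm that was best under $\mu$ at its start has gap at most $2\omega(h)$. Hence $4\omega(h)\ge\sqrt{K/h}$, that is,
$$h\ge h_*=\big(KT^{2\beta}/(16L^2)\big)^{1/(2\beta+1)}.$$
Therefore $\sum_i\sqrt{Kh_i}\le\sqrt{KT}+T\sqrt{K/h_*}\le4R_{\beta,L}$. ∎

PROBE reserves $KqT=r$ rounds in expectation, which proves its regret bound.

The rest of the proof uses fewer than $T^{10}$ events, each failing with probability at most $2e^{-\Lambda}$. We work on their intersection, which has probability at least $1-\delta$. Fix an arm and an environment in the rough class.

**Accuracy of the readings.** Define the readings from potential rewards for every block, assigned or not. Let $\theta_{B,g}$ be the mean of $X_{B,g}$ given the labels. A given label occupies a uniform position in each frame, independently across frames. Hoeffding's inequality, first for labels and then for rewards, gives
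$$|\theta_{B,g}-\theta_B|\le\min\{1,D\omega_0(1)\}\,\sigma_j/2,\qquad|X_{B,g}-\theta_{B,g}|\le\sigma_j/2,\tag{10}$$
each with failure probability at most $2e^{-2\Lambda}$. The same argument applies to $\widehat\mu_B$. Thus
$$|X_{B,g}-\theta_B|\le\sigma_j,\qquad|\widehat\mu_B-\mu_B|\le\sigma_j.\tag{11}$$

**Lemma 5 (Behavior of the tests).** Consider a test with threshold $u$ at an admissible level $j$.

1. The blocks that begin while it is open and whose target exceeds $u$ in absolute value have total length at most $9\rho T$.
2. A count test never rejects if the blocks with $|e_B|>u-2\sigma_j$ have total length at most $\rho T$.
3. A moment test never rejects if $\max_B|\theta_B|\le v\le\sigma_j$ and $u\ge u_{j,k}+32\rho^{-1/(2k)}v$.

*Proof.* Drop the index $j$, and note that $s\kappa/q=\rho T$. Let $Z_B$ indicate that $B$ is assigned to the arm.

*Count tests.* Let $I_B\in\{0,1\}$ be determined before $Z_B$ is drawn. The processes $\exp\sum I_B(q/2-Z_B)$ and $\exp\sum I_B(Z_B-2q)$ are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\Lambda}$ all partial sums satisfy
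$$\tfrac q2\sum I_B-\Lambda\ \le\ \sum I_BZ_B\ \le\ 2q\sum I_B+\Lambda .$$

Take $I_B=\mathbf 1\{|e_B|>u\}$. By (11), the test counts every such block that is assigned. While the test is open, at most $8\kappa/q$ such blocks have therefore been completed. Adding the current block proves part 1.

Now take $I_B=\mathbf 1\{|e_B|>u-2\sigma\}$. Only these blocks can be counted. Under the hypothesis of part 2, the count is at most $2\kappa+\Lambda\le3\kappa$.

*Moment tests.* Put $M=n/s\ge\Lambda$ and $\lambda=\kappa(u/2)^{2k}$. There are at most $2T/s=2M/q$ blocks. The condition $u\ge u_{j,k}$ implies
$$u\ge2\zeta,\qquad4(4\sigma)^{2k}\sqrt{M\Lambda}\le\lambda/2,\qquad2M(2\zeta)^{2k}\le\lambda/2.\tag{12}$$

Call $B$ *large* if $|\theta_B|>3\sigma$. By (11), an assigned large block causes rejection. The probability that the first $\lceil\Lambda/q\rceil$ large blocks exist and are all unassigned is at most $e^{-\Lambda}$. So at most $2\kappa/q$ large blocks begin while the test is open.

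Condition on labels satisfying the first inequality in (10). Let $\widetilde X_{B,g}$ be the projection of $X_{B,g}$ onto $[\theta_B\pm\sigma]$. On (11), the two coincide. Projection shifts the mean by at most $2e^{-2\Lambda}\le1/T$, so $|\mathbb E\widetilde X_{B,g}-\theta_B|\le\zeta$.

Over blocks that are not large, the variables
$$U_B=Z_B\prod_{g\le2k}\widetilde X_{B,g}$$
are independent, bounded by $(4\sigma)^{2k}$, and have variance at most $q(4\sigma)^{4k}$. By Bernstein's inequality and (12), each partial sum is within $\lambda/2$ of its mean, except with probability $2e^{-\Lambda}$.

The factors of $U_B$ are independent because distinct labels use distinct rounds. Hence $\mathbb EU_B=q\prod_g\mathbb E\widetilde X_{B,g}$. If $|\theta_B|>\zeta$, these $2k$ means share a sign and have modulus at least $|\theta_B|-\zeta$. Otherwise each has modulus at most $2\zeta$. Therefore
$$(u/2)^{2k}\mathbf 1\{|\theta_B|>u\}-(2\zeta)^{2k}\ \le\ \mathbb EU_B/q\ \le\ (|\theta_B|+\zeta)^{2k}.\tag{13}$$

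While the test is open, no large block has been examined, so its running sum equals $\sum U_B$. Let $N'$ count the completed blocks that are not large and have $|\theta_B|>u$. By (12) and (13),
$$\lambda\ge qN'(u/2)^{2k}-\lambda/2-\lambda/2,$$
so $N'\le2\kappa/q$. Adding the large blocks and the current block proves part 1.

Under the hypotheses of part 3, $|X_{B,1}|\le2\sigma$ always. The running sum is at most $2M(v+\zeta)^{2k}+\lambda/2\le\lambda$. ∎

**Honesty.** Candidates (a) and (b) cover at every round, by (11). For (c), note that $|\mu_{B_{j-1}(t)}-\mu_{B_j(t)}|=|\theta_{B_j(t)}|$. Telescoping gives
$$|\mu_t-f^i_{B_\ell(t)}|\le D\omega_0(1)+\sum_{j=1}^\ell|\theta_{B_j(t)}|+|\mu_{B_\ell(t)}-f^i_{B_\ell(t)}| .$$
The default radii $1$ and $\omega_0(s_j)$ always bound the corresponding terms. A candidate can therefore fail only in a block counted by Lemma 5(1) for some test.

There are at most $3H^2|\mathcal U|$ tests per arm. Outside a set of at most $27H^2|\mathcal U|\rho T=\varepsilon T/2$ rounds, all candidates for the arm cover. Each effect involves two arms, which proves honesty.

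**Precision.** Let $\mu\in\mathcal M_{\beta,L}$. Any $\lceil\Lambda/q\rceil$ consecutive blocks of one level include an assigned block, except with probability $e^{-\Lambda}$.

Choose the largest $i$ with $s_i\le b^{-2}/(16\Lambda)$, so that $\sigma_i=\widetilde{\mathcal O}(b)$. At any time after $T/4$, the last completed assigned level-$i$ block began at most
$$(\lceil\Lambda/q\rceil+1)s_i\le3\Lambda s_iT/n\le\tfrac3{16}\,T/(nb^2)$$
rounds earlier. By (1), the drift over this period is at most $b$. If no such $i$ exists, candidate (a) already has width $\widetilde{\mathcal O}(b)$.

The same argument with $(\omega_0,b_0)$ shows that (a) or (b) has width $\widetilde{\mathcal O}(b_0)$. It remains, for $\varepsilon>0$, to find a candidate of width
$$\widetilde{\mathcal O}\Big(b+(\varepsilon n)^{-1/2}+\max_s\Phi(s)\Big).\tag{14}$$

Choose the largest $\ell$ with $s_\ell\le\min\{b^{-2},\rho n/\Lambda\}$. If none exists, (a) satisfies (14). Otherwise all levels up to $\ell$ are admissible, and
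$$\sigma_\ell=\widetilde{\mathcal O}\big(b+(\varepsilon n)^{-1/2}\big),\qquad\omega(s_\ell)\le b .$$
The tested level-$\ell$ blocks begin after $T/4$, so $|\mu_B-f^i_B|\le\sigma_i+2b$. Each $x\in[1/T,1]$ has a grid point in $[x,(1+1/H)x]$. Lemma 5(2) now gives
$$\Delta_{i,\ell}(t)\le2(\sigma_i+2b+2\sigma_\ell).$$

Fix $1\le j\le\ell$ and write $s=s_j$. Then $|\theta_B|\le v:=\omega(s)\le b$. Lemma 5(2) gives
$$d_j(t)\le2(v+2\sigma_j)=\widetilde{\mathcal O}\big(\omega(s)+s^{-1/2}\big).\tag{15}$$
For $k\le H$ we also have $d_j(t)\le2(u_{j,k}+32\rho^{-1/(2k)}v)$. This follows from Lemma 5(3) if $v\le\sigma_j$, and from (15) otherwise. Since $1/T\le s^{-1/2}(s/n)^{1/(4k)}$, this bound is $\widetilde{\mathcal O}(\Psi_k(s))$.

For $k>H$ we have $(s/n)^{1/(4k)}\ge2^{-1/4}$, so (15) is already $\widetilde{\mathcal O}(\Psi_k(s))$. Combining these bounds with $d_j(t)\le\omega_0(s)$ gives $d_j(t)=\widetilde{\mathcal O}(b+\Phi(s))$.

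Finally, $\omega_0(1)=\Phi(1)$, and there are at most $H$ levels. Candidate (c) therefore satisfies (14). ∎

## Appendix C. Proof of Theorem 3

Fix an arm and write $q_*=q(\min\{1/\varepsilon,J_0\})$. Call a block *bad* if $|\mu_{t,a}-f_a|>w/4$ at one of its rounds. Badness is determined before the block is assigned, and $q_a$ never decreases. Except with probability $\delta/T$, the following hold for all arms:

1. The average potential reward of every complete block is within $w/32$ of its mean.
2. Starting at any block, with current rate $q_a$, one of the next $\lceil\Lambda/q_a\rceil$ blocks is reserved for $a$, provided that many remain.
3. The same holds for the next $\lceil\Lambda/q_a\rceil$ bad blocks.

The first follows from Hoeffding's inequality. The others follow from $(1-q_a)^{\Lambda/q_a}\le e^{-\Lambda}$ and a union bound.

**Regret.** Suppose $\mu\in\mathcal M_{\beta,L}$ and $q_a\ge q(J)$ after a block reserved for $a$. That block and the next one reserved for $a$ lie within a span of $3\Lambda m/q_a\le3T/(8J)$ rounds. Since $\omega(T/J)\le w/32$, their average rewards differ by at most $3w/32$. The rate is not doubled.

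Allowing for a doubling at the first reserved block, we obtain $q_a\le2\max\{q_*,q(J)\}$. The expected number of reserved rounds is therefore at most
$$16\Lambda Km\big(J+\min\{1/\varepsilon,J_0\}\big)+1 .$$
Lemma 4 gives (3).

**Honesty.** On the rough class, the same argument gives $q_a\le2q(J_0)\le1/K$, and the cap never prevents a doubling.

If $J_0\le1/\varepsilon$, the first reserved block ends by $3T/8$. From then on $|\mu_{t,a}-f_a|\le w/16$, so no round is missed.

Otherwise $q_*=q(1/\varepsilon)$. Since $\omega_0(m)\le\omega_0(T/J_0)\le w/32$, a completed reserved bad block has $|\widehat\mu-f_a|>3w/16$ and doubles the rate. Hence at most $2\Lambda/(2^iq_*)$ bad blocks occur at rate $2^iq_*$. Summing over $i$, the bad blocks contain at most $4\Lambda m/q_*=\varepsilon T/2$ rounds. Adding the two arms of an effect proves honesty.

**Lower bound.** Let $r$ be the larger of $K$ and the procedure's worst-case regret on $\mathcal M_{\beta,L}$. That regret is at least $cR_{\beta,L}\ge cK$, so it is also at least a constant times $r$. Solving (6) for $n=r/K$ gives
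$$n\gtrsim_{\beta_0}w^{-2}\Big[1+(L/w)^{1/\beta}+\min\big\{1/\varepsilon,(L_0/w)^{1/\beta_0}\big\}\Big].$$
Averaging the two regret bounds proves the claim. ∎

## Appendix D. Proof of Theorem 4

The bound $|\widehat\mu_B-\mu_B|\le\sigma_j$ in (11) uses only that means and rewards lie in $[0,1]$. The count-test argument in Lemma 5 uses only this bound and the fact that the target is fixed before the block is assigned. Both therefore hold for arbitrary environments and forecasters.

By Lemma 5(1), the miscovered blocks have total length at most $9|\mathcal U|\rho T\le\varepsilon T/2$. By Lemma 5(2), no test with threshold $u\ge E_a+2\sigma_j$ rejects. If $E_a+2\sigma_j\le1$, the grid contains such a threshold within a factor $1+1/H$. Otherwise the default radius $1$ satisfies the claim. ∎

## Appendix E. Proof of Theorem 5

We reduce to a passive design and apply Ingster's second-moment method (see Ingster and Suslina, 2003). Put
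$$y=(pT)^{-2/(4\beta_0+1)},\qquad s=\lceil Ty/4\rceil,\qquad u=cy^{\beta_0}.$$
Then $s\le T/2$, $u\le\omega_0(s)/8$ and $pu^2s\le2c^2$. Give arm $1$ the random-sign prior of Lemma 1, and suppose $w<u$.

Let $\pi'$ be the given procedure with its probability of playing arm $1$ capped at $p$ from $t_0$ onward. Let $\mathcal E$ be the event that the cap never binds and the intervals are narrow. In every environment, the two procedures give the same probability to each event contained in $\mathcal E$.

Within the cells, $\pi'$ can be simulated from an experiment that reveals each reward of arm $1$ independently with probability $p$. To play that arm with probability $p'\le p$, play it with probability $p'/p$ on a revealed round, before looking at the reward.

In this experiment, the chi-square divergence of the sign mixture from $\mu^\circ$ on one cell is
$$\sum_{|S|\ge2,\ |S|\text{ even}}(pu^2)^{|S|}(\psi^S)^2\le\cosh(pu^2s)-1\le(pu^2s)^2 .$$
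The sum is empty if $s=1$. If $s\ge2$, then $s\le Ty$, and the Kullback–Leibler divergence over all cells is at most
$$Tp^2u^4s\le c^4(pT)^2y^{4\beta_0+1}=c^4 .$$

For small $c$, the total variation distance under $\pi'$ is thus at most $1/10$. Hence $\mathcal E$ has probability at least $0.85$ under the mixture, for either procedure. By honesty of the original procedure, $\mathcal E$ and success occur together with probability at least $0.8$. The same then holds for $\pi'$.

However, $\pi'$ satisfies $u^2\mathbb EN\le pu^2sQ\le Q/75$. Lemma 1 bounds its success probability by $2/3$, a contradiction. Therefore $w\ge u$. ∎
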